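# Simultaneous drift conditions for adaptive MCMC algorithms: a short proof of Bai's ergodicity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Bai's theorem on the ergodicity of adaptive MCMC algorithms. Suppose that the adaptation is diminishing, and that the kernels share a stationary distribution and a minorization on a set $C$. The theorem gives ergodicity under nested drift conditions, under one polynomial drift condition, or under one general drift condition whose test function is bounded in probability along the chain. In each case the decrease outside $C$ must be at least the additive constant allowed on $C$. Our proof consists of telescoping sums and one induction. It uses no coupling, no return-time moments and no convergence theorem for Markov chains. It also shows that two of Bai's nested conditions are enough, and that the moment condition on the target can be dropped.

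## 1 Introduction

The efficiency of a Markov chain Monte Carlo (MCMC) algorithm depends on parameters that are hard to choose in advance. Adaptive algorithms, such as the adaptive Metropolis algorithm of Haario *et al.* [9], revise these parameters during the run. The samples then need not form a Markov chain, and they may fail to converge even though every kernel preserves the target.

Roberts and Rosenthal [12] (RR) showed by coupling that diminishing adaptation and containment together give ergodicity. Bai [3, Theorem 5.3] derived containment from simultaneous minorization and polynomial drift conditions, in four cases; see also Bai, Roberts and Rosenthal [4]. Atchadé and Fort [2] (AF) obtained closely related results at the same time.

Bai's proof has three parts, and we replace each by a direct calculation.

1. The kernels must converge uniformly in the parameter. Bai takes this from the quantitative theorem of Fort and Moulines [8], and then estimates the matrix of constants in that theorem. We add up two scalar inequalities (Lemma 4.1). This is the main simplification.
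2. Convergence must pass from the kernels to the adaptive chain. Bai quotes RR's theorem. We use one telescoping sum (Lemma 4.3).
3. The test function must be bounded in probability along the chain. Bai uses adaptive versions of Dynkin's formula, the comparison theorem, and the return-time estimates of Jarner and Roberts [11]. We use an induction on time (Lemma 4.4).

The tools left are the Jordan decomposition, dominated convergence, and the inequalities of Markov and Minkowski.

Section 2 fixes the notation. Section 3 discusses the closest earlier results and the ideas taken from them. Section 4 contains the conditions, the theorem (Theorem 4.2), an example and the proof.

## 2 Terminology

Let $\pi$ be a probability measure on $(\mathcal X,\mathcal F)$. Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be Markov kernels on $\mathcal X$, jointly measurable in $(\gamma,x)$, with $\pi P_\gamma=\pi$ for every $\gamma$. For a signed measure $\mu$, put $\|\mu\|=\sup_{A\in\mathcal F}|\mu(A)|$.

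An *adaptive MCMC algorithm* is a process $(X_n,\Gamma_n)$ in $\mathcal X\times\mathcal Y$ such that, with $\mathcal F_n=\sigma(X_k,\Gamma_k:k\le n)$,

$$\mathbb P(X_{n+1}\in A\mid\mathcal F_n)=P_{\Gamma_n}(X_n,A). \tag{1}$$

The choice of $\Gamma_n$ may depend on the whole past. The definitions below are required for every starting point $(x_0,\gamma_0)$. In the proofs we fix one.

The algorithm is *ergodic* if $\|\mathbb P(X_n\in\cdot)-\pi\|\to0$. It has *diminishing adaptation* if the random variables

$$D_n=\sup_{x\in\mathcal X}\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|$$

tend to zero in probability. Since $D_n\le1$, this is the same as $\mathbb ED_n\to0$.

Nonnegative random variables $Z_n$ are *bounded in probability* if $\sup_n\mathbb P(Z_n>R)\to0$ as $R\to\infty$. When each $Z_n$ is finite, it is equivalent to use $\limsup_n$ in place of $\sup_n$. *Containment* means that $M_\epsilon(X_n,\Gamma_n)$ is bounded in probability for every $\epsilon>0$, where

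$$M_\epsilon(x,\gamma)=\inf\{N\ge1:\|P_\gamma^N(x,\cdot)-\pi\|<\epsilon\}.$$

## 3 Simultaneous Drift Conditions

We recall two results for comparison. Nothing in this section is assumed in our proof.

**Theorem 3.1** (Roberts and Rosenthal [12])**.** *Diminishing adaptation and containment imply ergodicity.*

**Remark 3.1.** RR freeze the parameter during a window of fixed length and couple the frozen chain to the adaptive one. Lemma 4.3 uses their idea. It compares expectations, so no coupling has to be constructed.

**Theorem 3.2** (Atchadé and Fort [2, Corollary 2.2])**.** *Let $(X_n,\Gamma_n)$ be a time-inhomogeneous Markov chain with diminishing adaptation, and let each $P_\gamma$ be irreducible and aperiodic. Suppose that $P_\gamma V\le V-cV^\alpha+b\mathbf 1_C$ for all $\gamma$, where $V\ge1$, $c>0$ and $0<\alpha<1$. If the kernels have a common one-step minorization on each sublevel set of $V$, then the algorithm is ergodic.*

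**Remark 3.2.**

1. Both [2] and [3] control the excursions of the adaptive chain by moments of return times. Lemma 4.4 keeps Bai's decomposition according to the last visit to a set, but estimates each term directly.
2. Sequences of test functions, as used in Lemma 4.4, go back to Tuominen and Tweedie [13]. Our sequence for the polynomial drift is, up to constants, that of Douc *et al.* [7, Proposition 2.1].
3. Brown and Rosenthal [5] obtain convergence rates for adaptive algorithms by coupling. They assume a quantitative form of diminishing adaptation and $\pi(V)<\infty$.

**Remark 3.3.** Two earlier results are close to Lemma 4.1.

1. Andrieu, Fort and Vihola [1, Theorem 3] bound sums like (7), with weights and in stronger norms, by coupling. They assume a one-step minorization, a test function bounded on $C$, and a decrease outside $C$ strictly larger than the additive constant. Inequality (12) below is a version, for signed measures, of the bivariate drift inequality used in such couplings.
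2. Cañizo and Mischler [6], building on Hairer and Mattingly [10], follow the mass and the $V$-moment of a signed measure through its Jordan decomposition. We take this viewpoint from them. Their subgeometric estimate [6, Lemma 4.3] uses an auxiliary norm, two cases, time blocks of variable length, and a strict gap between constants. We also keep track of the smaller of the masses that the two Jordan parts give to $C$. The minorization and the drift then telescope separately, and none of these devices is needed.

## 4 Simultaneous Polynomial Ergodicity

### 4.1 Conditions

Following [3], call the family $\{P_\gamma\}$ *simultaneously polynomially ergodic* (S.P.E.) if it satisfies the four conditions below.

**A1:** Every $P_\gamma$ is $\phi_\gamma$-irreducible and has $\pi$ as its stationary distribution.

**A2:** There are $C\in\mathcal F$ with $\pi(C)>0$, an integer $m\ge1$, a constant $\delta>0$ and probability measures $\nu_\gamma$ such that

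$$P_\gamma^m(x,\cdot)\ge\delta\,\mathbf 1_C(x)\,\nu_\gamma(\cdot)\quad\text{for all }x,\gamma. \tag{2}$$

**A3:** There are finite measurable functions $1\le V_0\le\dots\le V_q$ and constants $b_k<\infty$, $\alpha_k\in(0,1)$ such that, for $0\le k<q$ and all $\gamma$,

$$P_\gamma V_{k+1}\le V_{k+1}-V_k+b_k\mathbf 1_C, \tag{3}$$

$$V_k-b_k\ge\alpha_kV_k\quad\text{on }C^c, \tag{4}$$

$$\sup_CV_q<\infty. \tag{5}$$

**A4:** $\pi(V_q^\beta)<\infty$ for some $\beta\in(0,1]$.

**Remark 4.1.** When there is only one drift condition, its test functions are still finite, measurable and at least $1$, as in (A3), and (A4) refers to the function on which $P_\gamma$ acts. The additive constant of each drift condition is automatically positive. Otherwise the test function $V$ would satisfy $P_\gamma^nV\le V-nc$ for some $c>0$ and all $n$, which is impossible.

### 4.2 Main Result

All cases of the theorem rest on the following estimate.

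**Lemma 4.1.** *Assume (2). Suppose that a measurable $V:\mathcal X\to[0,\infty)$ and constants $b,c>0$ satisfy, for all $\gamma$,*

$$P_\gamma V\le V+b-c\ \text{ on }\mathcal X,\qquad P_\gamma V\le V-b\ \text{ on }C^c. \tag{6}$$

*Then, for all $\gamma,x,y$,*

$$\sum_{n\ge0}\|P_\gamma^n(x,\cdot)-P_\gamma^n(y,\cdot)\|\le\frac{V(x)+V(y)+2bm/\delta}{c}. \tag{7}$$

*Moreover, whenever $V(x)\le R$ and $N\ge1$,*

$$\|P_\gamma^N(x,\cdot)-\pi\|\le e(R,N):=\pi(V>R)+\frac{2R+2bm/\delta}{cN}. \tag{8}$$

We prove it in Section 4.4.

**Theorem 4.2** (Bai [3, Theorem 5.3])**.** *An adaptive MCMC algorithm with diminishing adaptation is ergodic in each of the following cases.*

*(i) The family is S.P.E. with $q>2$.*

*(ii) The family is S.P.E. with $q\ge2$, and $V_1\le f(V_0)$ for an increasing function $f:\mathbb R^+\to\mathbb R^+$.*

*(iii) (A1), (A2) and (A4) hold, and for some $\alpha\in(0,1)$, $c>0$, $b<\infty$ and all $\gamma$,*

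$$P_\gamma V\le V-cV^\alpha+b\mathbf 1_C,\qquad cV^\alpha\ge b\ \text{ on }C^c. \tag{9}$$

*(iv) (A1), (A2) and (A4) hold, $V_1(X_n)$ is bounded in probability, and for some $b<\infty$ and all $\gamma$,*

$$P_\gamma V_1\le V_1-V_0+b\mathbf 1_C,\qquad V_0\ge b\ \text{ on }C^c. \tag{10}$$

*In each case containment holds, whether or not the adaptation is diminishing.*

**Remark 4.2.** The proof does not use (A4), and makes no separate use of irreducibility or aperiodicity. In (iii) and (iv), the test function need not be bounded on $C$. The function $f$ in (ii) is not used either, so (i) and (ii) merge into the single case $q\ge2$.

### 4.3 Example

This example is not needed for the proof. It shows that boundedness in probability cannot be deleted from (iv): S.P.E. with $q=1$ and diminishing adaptation do not imply ergodicity.

Take $\mathcal X=\{0,1,2,\dots\}$, $\mathcal Y=\{1,2,\dots\}$ and $\pi(k)=\frac23\,3^{-k}$. For $j,k\ge1$ let

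$$P_j(k,0)=\begin{cases}9^{-k},&k\ne j,\\3^{-j-1},&k=j,\end{cases}\qquad P_j(0,k)=3^{-k}P_j(k,0),$$

and put the remaining mass of each row on the diagonal. Each $P_j$ is irreducible, aperiodic and $\pi$-reversible. Condition (A2) holds with $C=\{0\}$ and $m=\delta=1$.

Set $V_0(0)=V_1(0)=1$, and $V_0(k)=12$, $V_1(k)=1+12\cdot9^k$ for $k\ge1$. Then $P_jV_1-V_1\le-12$ off $C$, and $P_jV_1(0)-V_1(0)\le12(\frac12+\frac13)=10$. So (A3) holds with $q=1$, $b_0=11$ and $\alpha_0=1/12$. Condition (A4) holds with $\beta=1/4$.

Start at $X_0=0$, and take times $0=n_1<n_2<\cdots$. For $n_j\le n<n_{j+1}$, let $\Gamma_n=j$ if $X_n=0$, and $\Gamma_n=1$ otherwise. Since $\|P_j(x,\cdot)-P_1(x,\cdot)\|\le3^{-j-1}$ for all $x$, we have $D_n\le3^{-j}$ in the $j$th block. Thus the adaptation is diminishing.

Within that block, $X_n$ is an irreducible aperiodic Markov chain. It is reversible with weight $1/3$ at $j$ and weight $3^{-k}$ at every $k\ne j$. The total weight is less than $2$, so its stationary probability of $j$ exceeds $1/6$. We can therefore choose the times successively so that $\mathbb P(X_{n_{j+1}}=j)>1/6$ for every $j$. Since $\pi(j)\to0$, the algorithm is not ergodic.

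### 4.4 Proof of Theorem 4.2

**Proof of Lemma 4.1:** Fix $\gamma,x,y$, and write $P=P_\gamma$, $\nu=\nu_\gamma$. Let $\mu_n=P^n(x,\cdot)-P^n(y,\cdot)$, with Jordan decomposition $\mu_n^+-\mu_n^-$. Put

$$a_n=\|\mu_n\|=\mu_n^\pm(\mathcal X),\qquad r_n=\min\{\mu_n^+(C),\mu_n^-(C)\},\qquad v_n=\mu_n^+(V)+\mu_n^-(V).$$

Recall that the Jordan decomposition is minimal: if $\mu=\lambda-\lambda'$ with finite positive measures $\lambda,\lambda'$, then $\mu^+\le\lambda$ and $\mu^-\le\lambda'$. In particular $\mu_{n+1}^\pm\le\mu_n^\pm P$, so $1\ge a_0\ge a_1\ge\cdots$.

By (2), the two measures $\mu_n^\pm P^m-\delta r_n\nu$ are positive. Their difference is $\mu_{n+m}$, so

$$a_{n+m}\le a_n-\delta r_n. \tag{11}$$

By (6), both $PV\le V-b+2b\mathbf 1_C$ and $PV\le V+b-c$ hold everywhere. Integrate the first against a Jordan part that gives $C$ the mass $r_n$, and the second against the other part. Adding, we get

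$$v_{n+1}\le\mu_n^+(PV)+\mu_n^-(PV)\le v_n-ca_n+2br_n. \tag{12}$$

Since $v_0\le V(x)+V(y)$, every $v_n$ is finite.

Summing (11) gives $\delta\sum_nr_n\le a_0+\dots+a_{m-1}\le m$. Summing (12) then gives $c\sum_na_n\le v_0+2bm/\delta$, which proves (7).

Since $a_n$ is non-increasing, $Na_N\le\sum_na_n$. Hence $a_N\le(2R+2bm/\delta)/(cN)$ when $V(x),V(y)\le R$. By stationarity,

$$P^N(x,A)-\pi(A)=\int\big[P^N(x,A)-P^N(y,A)\big]\,\pi(dy).$$

Splitting the integral into $\{V\le R\}$ and $\{V>R\}$ proves (8). □

**Lemma 4.3.** *Assume (2) and (6), and suppose that $V(X_n)$ is bounded in probability. Then containment holds. If the adaptation is also diminishing, the algorithm is ergodic.*

**Proof:** Given $\epsilon>0$, for every large $R$ there is an $N$ with $e(R,N)<\epsilon$. By (8), $M_\epsilon(X_n,\Gamma_n)>N$ then forces $V(X_n)>R$. This gives containment.

Now fix $n$, $N\ge1$ and $A\in\mathcal F$. For $0\le k\le N$ let $g_k(x)=P_{\Gamma_n}^{N-k}(x,A)$. These functions take values in $[0,1]$, are determined at time $n$, and satisfy $g_k=P_{\Gamma_n}g_{k+1}$. So by (1), for $k<N$,

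$$\big|\mathbb Eg_{k+1}(X_{n+k+1})-\mathbb Eg_k(X_{n+k})\big|=\big|\mathbb E\big[(P_{\Gamma_{n+k}}-P_{\Gamma_n})g_{k+1}(X_{n+k})\big]\big|\le\sum_{j=0}^{N-1}\mathbb ED_{n+j}.$$

Sum over $k$. At one end, $\mathbb Eg_N(X_{n+N})=\mathbb P(X_{n+N}\in A)$. At the other, (8) gives $|g_0(X_n)-\pi(A)|\le e(R,N)$ on $\{V(X_n)\le R\}$. Taking the supremum over $A$,

$$\|\mathbb P(X_{n+N}\in\cdot)-\pi\|\le N\sum_{j=0}^{N-1}\mathbb ED_{n+j}+\mathbb P(V(X_n)>R)+e(R,N).$$

Under diminishing adaptation it follows that

$$\limsup_{n}\|\mathbb P(X_n\in\cdot)-\pi\|\le\sup_n\mathbb P(V(X_n)>R)+e(R,N).$$

Let $N\to\infty$, and then $R\to\infty$. □

**Lemma 4.4.** *Let $U_0=V,U_1,U_2,\dots$ be finite nonnegative measurable functions. Suppose that for some $B\in\mathcal F$, $K<\infty$, $\eta>0$ and $p>1$, and for all $s\ge0$ and $\gamma$,*

$$U_s\ge V+\eta s^p,\qquad P_\gamma V\le K\ \text{ on }B,\qquad P_\gamma U_{s+1}\le U_s\ \text{ on }B^c. \tag{13}$$

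*Then $V(X_n)$ is bounded in probability.*

**Proof:** Enlarge $K$ so that $K\ge V(x_0)$. Define a counter by $T_0=0$, $T_{n+1}=0$ if $X_n\in B$, and $T_{n+1}=T_n+1$ otherwise. We claim that

$$u(n,s):=\mathbb E[U_s(X_n);\,T_n=s]\le K\quad\text{for all }n,s\ge0.$$

This is clear for $n=0$. It passes from $n$ to $n+1$ because, by (1) and (13),

$$\begin{aligned}u(n+1,0)&=\mathbb E[P_{\Gamma_n}V(X_n);\,X_n\in B]\le K,\\u(n+1,s+1)&=\mathbb E[P_{\Gamma_n}U_{s+1}(X_n);\,X_n\notin B,\ T_n=s]\le u(n,s).\end{aligned}$$

Markov's inequality now gives, for $R\ge1$ and all $n$,

$$\mathbb P(V(X_n)>R)=\sum_{s\ge0}\mathbb P(V(X_n)>R,\ T_n=s)\le\sum_{s\ge0}\frac{K}{R+\eta s^p}.$$

Since $p>1$, the right side tends to zero as $R\to\infty$, by dominated convergence. □

**Proof of Theorem 4.2:** Each case contains a drift condition $P_\gamma V\le V-W+b\mathbf 1_C$ with $W\ge c>0$ everywhere and $W\ge b$ on $C^c$:

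- in (i) and (ii), take $(V,W,b,c)=(V_2,V_1,b_1,1)$ and use (3) and (4);
- in (iii), take $W=cV^\alpha$ and use (9);
- in (iv), take $(V,W,c)=(V_1,V_0,1)$ and use (10).

Thus (6) holds. By Lemma 4.3, it is enough to show that $V(X_n)$ is bounded in probability. In (iv) this is assumed. In the other cases we check (13).

*Cases (i) and (ii).* Take $B=C$ and

$$U_s=V_2+sV_1+s^2/2\ \ge\ V_2+s^2/2.$$

On $C$ we have $P_\gamma V_2\le\sup_CV_q+b_1<\infty$. On $C^c$, (3) and $V_0\ge1$ give

$$P_\gamma U_{s+1}\le(V_2-V_1)+(s+1)(V_1-1)+\tfrac12(s+1)^2=U_s-\tfrac12.$$

*Case (iii).* Take $B=\{cV^\alpha\le2b\}$, $p=1/(1-\alpha)$, $\kappa=c/(2p)$ and

$$U_s=(V^{1/p}+\kappa s)^p\ \ge\ V+\kappa^ps^p.$$

On $B$ we have $P_\gamma V\le(2b/c)^{1/\alpha}+b$. On $B^c$ we have $P_\gamma V-V\le-\frac c2V^\alpha$, so concavity of $t\mapsto t^{1/p}$ gives

$$(P_\gamma V)^{1/p}\le V^{1/p}+\frac{P_\gamma V-V}{pV^\alpha}\le V^{1/p}-\kappa.$$

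Hence on $B^c$, by Minkowski's inequality in $L^p(P_\gamma(x,\cdot))$,

$$(P_\gamma U_{s+1})^{1/p}\le(P_\gamma V)^{1/p}+\kappa(s+1)\le V^{1/p}+\kappa s=U_s^{1/p}.$$

So Lemma 4.4 applies in cases (i)–(iii), and the theorem follows. □
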